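\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Opt}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Enc}{Enc}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}

\title{The Price of a Partition Gap:\\
The Accuracy--Precision Trade-off for Majority Votes}
\author{Claude}
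\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition bound of Leblanc and Germain converts a PAC-Bayes guarantee into a guarantee for one weighted majority vote. It improves on the classical factor $2$ when the weights cannot be split into two nearly equal halves, and this improvement was observed to cost accuracy. We determine that cost in the worst case over data distributions. Suppose that some vote over $n$ base classifiers makes no error. Among votes whose relative partition gap is at least $2^{-b}$, the best advantage over random guessing that can be guaranteed is $\min\{1,(2^{b/n}-1)/\sqrt n\}$, up to a factor $n^{o(1)}$, for every $b\ge5\log_2n$. A gap of $2^{-b}$ amounts to integer weights of about $b$ bits, so this is also the distribution-free trade-off between the accuracy and the precision of a Boolean halfspace. In particular, weights of size $n^{(1/2-o(1))n}$, which H{\aa}stad proved necessary for exact representation, can be necessary just to reach $51\%$ accuracy.
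\end{abstract}

\section{Introduction}

PAC-Bayes theory \citep{mcallester} certifies the average risk of a hypothesis drawn from a posterior distribution. For majority votes, the usual way to obtain a certificate for a deterministic predictor is to double that average \citep{langford}.

\citet{leblanc} showed that the factor $2$ can be reduced by solving the partition problem on the weights of the vote. If every split of the voters leaves a gap between the two sides, then each error of the vote is an error of a clear majority of the posterior. Their experiments give tight certificates, sometimes for less accurate classifiers, and they use heuristics to widen the gap after training. This raises a basic question: \emph{how much accuracy can always be kept when a gap of a given size is required?}

The question is also one about threshold gates, since a large gap is equivalent to small integer weights. Two points of the answer are classical. Weights of size $n^{(1/2+o(1))n}$ are sufficient and sometimes necessary to reproduce a vote on every input \citep{muroga,hastad,alonvu}. Polynomial weights always achieve an inverse-polynomial advantage over random guessing \citep{ghr}. To our knowledge, neither the best exponent in the second statement nor the behaviour between the two points was known.

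\paragraph{Contributions.}
We determine the whole curve up to a factor $n^{o(1)}$. The advantage grows linearly in the number $b$ of bits until it reaches about $n^{-1/2}$ at $b\approx n$. It then grows exponentially in $b/n$, and reaches a constant only at $b\approx\frac12n\log_2n$. In each regime we construct the votes, and a data distribution on which no vote does substantially better. We then draw the consequences for the partition bound with Categorical, Dirichlet and Gaussian posteriors.

\section{Background and definitions}

\paragraph{Prediction problem.}
We consider labels $y\in\{\pm1\}$ and base classifiers $f_1,\dots,f_n$ with values in $\{\pm1\}$. An example $(x,y)$ matters only through its \emph{pattern} $z=(yf_1(x),\dots,yf_n(x))$. We therefore view a data distribution $\D$ as a distribution on $\{\pm1\}^n$; every such distribution arises from some prediction problem. The vote with weights $v\in\R^n$ has risk and \emph{edge}
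\[
R_\D(v)=\Pr_{z\sim\D}[v\cdot z\le0],\qquad \edge_\D(v)=1-2R_\D(v).
\]
We call $\D$ \emph{realizable} if some vote has risk $0$. We write $\log$ for $\log_2$, and $n$ is always sufficiently large in terms of the parameters declared fixed.

\subsection{The partition bound}

The \emph{relative partition gap} of $v\neq0$ is
\[
\gap(v)=\min_{z\in\{\pm1\}^n}\frac{|v\cdot z|}{\|v\|_1}.
\]
When it is positive there are no ties, so $\edge_\D(v)=\E\sgn(v\cdot z)$.

Let $Q$ be a posterior with parameter vector $p$ and Gibbs risk $R_\D(Q)$. Let $c_1$ and $c_0$ be the Gibbs risk conditioned on the vote $p$ being wrong and right, respectively. \citet{leblanc} start from the identity $R_\D(Q)=c_1R_\D(p)+c_0(1-R_\D(p))$. With $g=\gap(p)$ and $A=\|p\|_1$, they prove $c_1\ge\tilde c_1$, where
\begin{equation}\label{eq:ctilde}
\tilde c_1=
\begin{cases}
(1+g)/2&\text{if $Q$ is Categorical},\\
I_{1/2}\big(A(1-g)/2,\ A(1+g)/2\big)&\text{if $Q$ is Dirichlet},\\
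1-\Phi(gA/\sqrt n)&\text{if }Q=\mathcal N(p,I).
\end{cases}
\end{equation}
Here $I_{1/2}$ is the regularized incomplete beta function and $\Phi$ is the upper tail of the standard Gaussian. In particular, $R_\D(p)\le R_\D(Q)/\tilde c_1$. At $g=0$ this is the factor-$2$ bound in all three cases.

\subsection{Gap and precision}

The following standard lemma translates between gaps and integer weights. Part (c) is the bound of \citet{muroga}.

\begin{lemma}[Gap and integer weights]\label{lem:integer}
\leavevmode
\begin{enumerate}
\item[(a)] If $v\in\Z^n$ has an odd coordinate sum, then $\gap(v)\ge1/\|v\|_1$.
\item[(b)] If $\gap(v)\ge2^{-b}$, then some integer vector with an odd sum and $\ell_1$ norm at most $3n2^b$ makes the same predictions as $v$ on every pattern.
\item[(c)] If $\D$ is realizable, then some $w$ satisfies $1\le w\cdot z\le\|w\|_1\le n^{n/2+1}$ on the support of $\D$.
\end{enumerate}
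\end{lemma}

Full proofs of all statements are in Appendix~\ref{app:proofs}.

\section{The accuracy--gap trade-off}

\begin{definition}[Guaranteed edge]
For $b\ge0$, let
\[
\Opt(n,b)=\inf_{\D\text{ realizable}}\ \sup_{v:\ \gap(v)\ge2^{-b}}\edge_\D(v).
\]
\end{definition}

The vote is chosen with full knowledge of $\D$. An upper bound on $\Opt$ therefore applies to every learning algorithm and every post-training heuristic.

\subsection{A general formula}

\begin{theorem}[Accuracy--gap trade-off]\label{thm:main}
Uniformly over $b\ge5\log n$,
\begin{equation}\label{eq:law}
\Opt(n,b)=n^{o(1)}\cdot\min\left\{1,\ \frac{2^{b/n}-1}{\sqrt n}\right\}.
\end{equation}
More precisely, there are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item[(i)] for $5\log n\le b\le n/2000$, we have $c\,b/(n\log n)^{3/2}\le\Opt(n,b)\le C\,b/n^{3/2}$;
\item[(ii)] for fixed $\beta\in(0,\frac12)$, we have $\Opt(n,\beta n\log n)=n^{\beta-1/2+o(1)}$;
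\item[(iii)] for $b\ge(\frac n2+3)\log n$, we have $\Opt(n,b)=1$.
\end{enumerate}
\end{theorem}

Part (iii) is classical. Part (ii) shows how abruptly it fails: with $99\%$ of the bits needed for a perfect vote, the guaranteed accuracy tends to $\frac12$. Parts (i) and (ii) follow from the four propositions below.

\subsection{Constructing votes with a large gap}

A perfect vote $w$ may have exponentially small margins, so keeping the leading digits of its weights can lose all information about the label. As in the circuit simulation of \citet{ghr}, we use intermediate digits instead. If $e\equiv\theta w$ modulo $\Z^n$, then $e\cdot z\equiv\theta\,w\cdot z$ modulo $1$. A periodic function of $e\cdot z$ can therefore read the sign of $w\cdot z$.

For $0<\eta\le\frac14$, let $\psi_\eta$ be the odd $1$-periodic function equal to $\min\{t/\eta,\,1,\,(\frac12-t)/\eta\}$ for $t\in[0,\frac12]$.

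\begin{lemma}[From a periodic test to a vote]\label{lem:round}
Let $e\in[-1,1]^n$, let $R\in\{1,\dots,n\}$, and suppose that
\[
\E_{z\sim\D}\big[\psi_\eta(e\cdot z)\,\one\{|e\cdot z|\le R\}\big]\ge\gamma>0.
\]
Then some vote has gap at least $\eta\gamma/(6n^2)$ and edge at least $\gamma/(8R)$.
\end{lemma}

\begin{proposition}[Achievable edge, low precision]\label{prop:uplow}
Let $\D$ be realizable and $5\log n\le b\le n\log n$. Some vote with gap at least $2^{-b}$ has edge $\Omega\big(b/(n\log n)^{3/2}\big)$.
\end{proposition}

\begin{proposition}[Achievable edge, high precision]\label{prop:uphigh}
Fix $0<\varepsilon<\beta<\frac12$ and let $\D$ be realizable. Some vote with gap at least $n^{-\beta n}$ has edge at least $n^{\beta-1/2-\varepsilon}$.
\end{proposition}

\begin{proof}[Proof intuition]
The margins of $w$ span $O(n\log n)$ binary scales. At low precision, the $b$ bits are spent on covering $\Omega(b)$ of these scales, and $R$ is about $\sqrt n$. At high precision, they are spent on a simultaneous Diophantine approximation in the norm defined by the data, which reduces $R$ to about $\sqrt n\,2^{-b/n}$.
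\end{proof}

\subsection{Distributions on which a gap is costly}

\begin{proposition}[Hard distribution, low precision]\label{prop:hardlow}
There is a realizable $\D$ such that, for every $b\le n/2000$, every vote with gap at least $2^{-b}$ has edge $O\big((b+\log n)/n^{3/2}\big)$.
\end{proposition}

\begin{proof}[Proof sketch]
Take random weights with $\Theta(n)$ bits, and spread $\D$ evenly over $\Theta(n)$ scales of the margin. In the Fourier domain, a $b$-bit vote involves $O(b+\log n)$ scales of frequencies. A packing argument shows that, at each scale, only a fraction $O(n^{-1/2})$ of the frequencies carry information about the label.
\end{proof}

\begin{proposition}[Hard distribution, high precision]\label{prop:hardhigh}
Fix $\beta\in(0,\frac12)$ and $\varepsilon>0$. There is a realizable $\D$ such that every vote with gap at least $n^{-\beta n}$ has edge at most $n^{\beta-1/2+\varepsilon}$.
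\end{proposition}

\begin{proof}[Proof sketch]
Split the voters into $r$ blocks of size about $k\approx n^{2\beta}$. In each block, an ill-conditioned linear system forces one weight to be about $k^{k/2}$ times another. Connecting the blocks in series forces a ratio of about $k^{rk/2}\approx n^{\beta n}$.

A vote could escape this by violating a single equation. We therefore connect the blocks through a locally testable code over the reals, so that any escape violates nearly $r$ equations on disjoint sets of voters. Each example consists of one unit of signal plus many equations with independent random signs. The equations vanish on the perfect vote. On a vote with a large gap they produce noise, which reduces the edge to about $r^{-1/2}\approx n^{\beta-1/2}$.
\end{proof}

After negating some base classifiers, the perfect vote in both propositions has nonnegative weights. It is thus available to the Categorical and Dirichlet families, up to normalization and an arbitrarily small perturbation.

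\section{Consequences for stochastic majority votes}

For a Categorical posterior, the factor $1/\tilde c_1$ equals $2/(1+g)$, so Propositions~\ref{prop:hardlow} and~\ref{prop:hardhigh} directly limit the accuracy compatible with any improvement. A Dirichlet or Gaussian posterior can compensate for a small gap by increasing $A$ in \eqref{eq:ctilde}. The next result shows that this requires a large KL divergence.

\begin{corollary}[Limit of the partition bound]\label{cor:pb}
Let $\beta,\varepsilon$ and $\D$ be as in Proposition~\ref{prop:hardhigh}. Let $Q$ be a posterior with parameter $p$, of one of the following kinds:
\begin{itemize}
\item Categorical;
\item Dirichlet, with $\KL(Q\|P)\le\frac\beta3n^2\ln n$ for the uniform prior $P$ on the simplex;
\item Gaussian, with $\KL(Q\|P)\le n^{\beta n}$ for $P=\mathcal N(0,I)$.
\end{itemize}
Then
\[
R_\D(p)\ge\tfrac12-n^{\beta-1/2+\varepsilon}
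\qquad\text{or}\qquad
\tilde c_1\le\tfrac12+n^{-\beta n/3}.
\]
\end{corollary}

On this distribution, a vote either predicts almost at random or gains almost nothing from the partition problem. A posterior beyond the stated KL budgets needs $\Omega(n^2\log n)$ examples before a standard PAC-Bayes bound becomes informative. By comparison, the VC bound certifies any fixed accuracy for the perfect vote with $O(n)$ examples.

Proposition~\ref{prop:hardlow} also limits committees of votes. If a strict majority of $s$ votes is right on the whole support of $\D$, then one of them has edge at least $1/s$. Simulating one weighted vote by an unweighted majority of votes with gap $n^{-O(1)}$ can therefore require $\Omega(n^{3/2}/\log n)$ of them.

\section{Related works}

\subsection{Derandomization of majority votes}

Besides the factor-$2$ bound and the partition bound, deterministic votes can be certified through second moments \citep{lacasse,masegosa}. Dirichlet posteriors over the weights were studied by \citet{zantedeschi}, and \citet{bastian} certify a single weight vector drawn from the posterior. \citet{lemire} derandomize through smoothness. Corollary~\ref{cor:pb} concerns only the partition estimate of $c_1$, and not these other methods.

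\subsection{Weights of threshold functions}

\citet{hastad} matched the upper bound of \citet{muroga} for exact representation. \citet{alonvu} extended his result to all $n$ and constructed the ill-conditioned matrices that we use inside each block. Exact lower bounds do not by themselves constrain a vote that may err on a constant fraction of the data.

\citet{ghr} simulated any threshold gate by a polynomial-size majority of gates with polynomial weights; see also \citet{goldmann} and \citet{amano}. Their idea of reducing the weights modulo a number at each scale underlies Lemma~\ref{lem:round} and Proposition~\ref{prop:uplow}. Simultaneous approximation was used to shorten weights exactly by \citet{franktardos}.

Under the uniform distribution, weights $O(\sqrt n)$ suffice for any fixed accuracy \citep{servedio}. The dependence on the accuracy was improved by \citet{diakonikolas} and \citet{de}; the former also observed that other distributions can force weights $2^{\Omega(n)}$.

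\subsection{Tools used in the hard distributions}

Weights with small Fourier coefficients, as in Proposition~\ref{prop:hardlow}, were used by \citet{sherstov} to construct halfspaces that resist polynomial and rational approximation. Our local test is the tensor-code test of \citet{bensasson}, and Lemma~\ref{lem:tensor} adapts the agreement argument of \citet{viderman} to approximate real codewords. The recursion in Lemma~\ref{lem:amp} is modelled on the cascade of \citet{spielman}.

\subsection{The contributions in context}

Table~\ref{tab:context} restates Theorem~\ref{thm:main} as the number of bits per weight required for a given edge.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Required edge & Bits per weight & Source\\
\midrule
$1$ (no error) & $(\frac12+o(1))\,n\log n$ & Muroga et al.; H{\aa}stad; Alon and V\~u\\
any constant in $(0,1)$ & $(\frac12+o(1))\,n\log n$ & this work\\
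$n^{-a}$, \ $0<a<\frac12$ & $(\frac12-a+o(1))\,n\log n$ & this work\\
$n^{-a}$, \ $\frac12\le a<\frac32$ & $n^{3/2-a+o(1)}$ & this work\\
$n^{-a}$, \ $a>\frac32$ & $O(\log n)$ & Goldmann et al.\ for large $a$; this work\\
\bottomrule
\end{tabular}
\caption{Precision needed in the worst case over realizable distributions.}
\label{tab:context}
\end{table}

\section{Conclusion}

We determined how much accuracy can be guaranteed under a prescribed partition gap, or equivalently with a prescribed number of bits per weight. Without assumptions on the data, no procedure for widening the gap can avoid a loss of accuracy, and even a gap of $n^{-0.49n}$ can reduce a perfect classifier to one that barely beats a coin flip.

\paragraph{Future work.}
Our results are asymptotic and concern the worst case of binary classification; they do not predict the loss on a particular benchmark. A factor $(\log n)^{3/2}$ remains open at low precision, and a factor $n^{o(1)}$ at high precision. It would also be useful to find conditions, checkable on a sample, under which a large gap costs little accuracy.

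\begin{thebibliography}{99}
\small
\bibitem[Alon and V\~u(1997)]{alonvu} N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79, 1997.
\bibitem[Amano and Maruoka(2005)]{amano} K.~Amano and A.~Maruoka. On the complexity of depth-2 circuits with threshold gates. In \emph{MFCS}, 2005.
\bibitem[Bastian et~al.(2026)]{bastian} J.~Bastian, B.~Leblanc, P.~Germain, A.~Habrard, G.~Metzler, E.~Morvant, and P.~Viallard. On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026.
\bibitem[Ben-Sasson and Sudan(2006)]{bensasson} E.~Ben-Sasson and M.~Sudan. Robust locally testable codes and products of codes. \emph{Random Structures \& Algorithms}, 28, 2006.
\bibitem[De et~al.(2014)]{de} A.~De, I.~Diakonikolas, V.~Feldman, and R.~A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. \emph{J. ACM}, 61, 2014.
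\bibitem[Diakonikolas and Servedio(2013)]{diakonikolas} I.~Diakonikolas and R.~A. Servedio. Improved approximation of linear threshold functions. \emph{Comput. Complexity}, 22, 2013.
\bibitem[Erd\H{o}s(1945)]{erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem[Frank and Tardos(1987)]{franktardos} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
\bibitem[Goldmann et~al.(1992)]{ghr} M.~Goldmann, J.~H{\aa}stad, and A.~Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Comput. Complexity}, 2, 1992.
\bibitem[Goldmann and Karpinski(1998)]{goldmann} M.~Goldmann and M.~Karpinski. Simulating threshold circuits by majority circuits. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem[H{\aa}stad(1994)]{hastad} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 7, 1994.
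\bibitem[Lacasse et~al.(2006)]{lacasse} A.~Lacasse, F.~Laviolette, M.~Marchand, P.~Germain, and N.~Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In \emph{NIPS}, 2006.
\bibitem[Langford and Shawe-Taylor(2002)]{langford} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.
\bibitem[Leblanc and Germain(2025)]{leblanc} B.~Leblanc and P.~Germain. A framework for PAC-Bayes derandomization: Applications to majority votes. arXiv:2510.25569, 2025.
\bibitem[Lemire~Paquin et~al.(2026)]{lemire} A.~Lemire~Paquin, B.~Chaib-Draa, and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.
\bibitem[Masegosa et~al.(2020)]{masegosa} A.~R. Masegosa, S.~S. Lorenzen, C.~Igel, and Y.~Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In \emph{NeurIPS}, 2020.
\bibitem[McAllester(1998)]{mcallester} D.~A. McAllester. Some PAC-Bayesian theorems. In \emph{COLT}, 1998.
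\bibitem[Muroga et~al.(1961)]{muroga} S.~Muroga, I.~Toda, and S.~Takasu. Theory of majority decision elements. \emph{J. Franklin Inst.}, 271, 1961.
\bibitem[Servedio(2007)]{servedio} R.~A. Servedio. Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity}, 16, 2007.
\bibitem[Sherstov(2019)]{sherstov} A.~A. Sherstov. The hardest halfspace. arXiv:1902.01765, 2019.
\bibitem[Spielman(1996)]{spielman} D.~A. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem[Varshamov(1957)]{varshamov} R.~R. Varshamov. Estimate of the number of signals in error correcting codes. \emph{Dokl. Akad. Nauk SSSR}, 117, 1957.
\bibitem[Viderman(2015)]{viderman} M.~Viderman. A combination of testability and decodability by tensor products. \emph{Random Structures \& Algorithms}, 46, 2015.
\bibitem[Zantedeschi et~al.(2021)]{zantedeschi} V.~Zantedeschi, P.~Viallard, E.~Morvant, R.~Emonet, A.~Habrard, P.~Germain, and B.~Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. In \emph{NeurIPS}, 2021.
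\end{thebibliography}

\appendix

\section{Results from the literature}

\begin{fact}[\citealp{alonvu}]\label{fact:av}
There are invertible $k\times k$ matrices with entries in $\{0,1\}$ such that the largest absolute value of an entry of the inverse is $k^{(1/2+o(1))k}$.
\end{fact}

\begin{fact}[\citealp{erdos}]\label{fact:lo}
Suppose that $Z$ of the real numbers $a_i$ exceed $\lambda$ in absolute value. With independent uniform signs, $\sum\pm a_i$ lies in a given interval of length $2\lambda$ with probability at most $2^{-Z}\binom Z{\lfloor Z/2\rfloor}\le(Z+1)^{-1/2}$.
\end{fact}

\begin{fact}[\citealp{varshamov}]\label{fact:gv}
Let $0<\delta<\frac12$ and let $h$ be the binary entropy. There is a $\{0,1\}$ matrix with $N$ columns and at most $h(\delta)N+1$ rows in which any set of at most $\delta N$ columns is independent over $\mathbb F_2$, and hence over $\R$.
\end{fact}

\begin{fact}[Cramer's rule]\label{fact:cramer}
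If $B$ has entries in $\{0,\pm1\}$ and rank $\rho$, then every vector $u$ is within $\rho!\,\|Bu\|_\infty$ of $\ker B$ in the sup norm.
\end{fact}

For the last fact, choose a nonsingular $\rho\times\rho$ submatrix and correct $u$ on its columns. The inverse of this submatrix has entries of absolute value at most $(\rho-1)!$.

\section{Mathematical proofs}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:integer} and~\ref{lem:round}}

\begin{proof}[Proof of Lemma~\ref{lem:integer}]
(a) Every $v\cdot z$ is an odd integer.

(b) Scale $v$ so that $\min_z|v\cdot z|=2n$; then $\|v\|_1\le2n2^b$. Round the first coordinate to a nearest odd integer and the others to nearest even integers. This changes $v$ by at most $n$ in $\ell_1$ norm, so no sign changes.

(c) The polyhedron $\{w:w\cdot z\ge1\text{ on the support of }\D\}$ is nonempty. A minimal face is an affine space defined by tight constraints. It contains a point that solves a nonsingular square $\pm1$ system with right-hand side $\one$ on some coordinates and vanishes on the others. Cramer's rule and Hadamard's inequality bound each coordinate by $n^{n/2}$.
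\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The function $F=\psi_\eta\one_{[-R,R]}$ is odd and $(1/\eta)$-Lipschitz, and has total variation $8R$. Let $\lambda=2n/(\eta\gamma)$, and round each coordinate of $\lambda e$ to a nearest even integer to obtain $u$. Then $\|u/\lambda-e\|_1\le\eta\gamma/2$. So $G(t)=F(t/\lambda)$ satisfies $\E\,G(u\cdot z)\ge\gamma/2$.

For odd $j$, put $a_j=\frac12(G(j+1)-G(j-1))$. Then $a_{-j}=a_j$, $\sum_j|a_j|\le4R$, and $a_j=0$ for $|j|>\lambda R+1$. For even $t$, telescoping gives $G(t)=\sum_ja_j\sgn(t-j)$. Since $a_{-j}=a_j$ and $z_1=\pm1$,
\[
G(u\cdot z)=\sum_{j\text{ odd}}a_j\sgn(u\cdot z-jz_1).
\]
Hence one of the vectors $\pm(u_1-j,u_2,\dots,u_n)$ with $|j|\le\lambda R+1$ has edge at least $\gamma/(8R)$. Its coordinate sum is odd, and its $\ell_1$ norm is at most $\lambda n+n+\lambda R+1\le3\lambda n$. Lemma~\ref{lem:integer}(a) gives the gap.
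\end{proof}

\subsection{Proofs of Propositions~\ref{prop:uplow} and~\ref{prop:uphigh}}

In both proofs, $w$ is given by Lemma~\ref{lem:integer}(c), so $1\le w\cdot z\le n^n$ on the support of $\D$. For $U>1$, the $j$th \emph{window} is $(S_j/U,S_j]$, where $S_j=n^nU^{1-j}$. The first $J=\lfloor n\log n/\log U\rfloor+1$ windows cover $[1,n^n]$. Let $\mu_j$ be the probability that $w\cdot z$ lies in the $j$th window.

\begin{proof}[Proof of Proposition~\ref{prop:uplow}]
Take $U=2^{b/4}$ and $\eta=1/(8U)$, so that $J\le5n\log n/b$. Choose $j$ with $\mu_j\ge1/J$, and draw $\theta$ uniformly from $[0,1/(4S_j)]$. For $s>0$ and $t=s/(4S_j)$,
\[
\E_\theta\,\psi_\eta(\theta s)=\frac1t\int_0^t\psi_\eta .
\]
This is always nonnegative. If $s$ is in the $j$th window, then $2\eta\le t\le\frac14$, so it is at least $\frac12$. Hence $\E_{\theta,z}\psi_\eta(\theta w\cdot z)\ge b/(10n\log n)$.

Round each $\theta w_i$ independently and without bias to an adjacent integer, and let $e$ be $\theta w$ minus the rounded vector. Then $\psi_\eta(e\cdot z)=\psi_\eta(\theta w\cdot z)$. For $R=\lceil\sqrt{2n\ln n}\rceil$, Hoeffding's inequality gives $\Pr[|e\cdot z|>R]\le2n^{-4}$ for all $\theta$ and $z$. Some outcome $e$ therefore satisfies Lemma~\ref{lem:round} with $\gamma=b/(20n\log n)\ge1/(4n)$. The resulting edge is $\Omega(b/(n\log n)^{3/2})$. The gap is at least $2^{-b/4}/(192n^3)$, which is at least $2^{-b}$ because $b\ge5\log n$.
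\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uphigh}]
Take $U=n^{\varepsilon n/4}$, so that $J=\lfloor4/\varepsilon\rfloor+1$ is a constant. Some $j$ satisfies
\begin{equation}\label{eq:window}
\mu_j-\sum_{i<j}\mu_i\ge2^{-J}.
\end{equation}
Indeed, otherwise induction gives $\sum_{i\le j}\mu_i<(2^j-1)2^{-J}$ for every $j$, which fails at $j=J$.

Let $R_0=n^{1/2-\beta+\varepsilon/2}\le\sqrt n$ and $L=\lceil(2\sqrt n/R_0)^n\rceil$. For $l=0,\dots,L$, let $u^l\in[-\frac12,\frac12]^n$ be congruent to $lw/(4LS_j)$ modulo $\Z^n$. Let $\Sigma=\E zz^\top$; its eigenvalues $\lambda_i$ sum to $n$. We claim that $\|\Sigma^{1/2}(u^l-u^{l'})\|_2\le R_0$ for some $l>l'$.

If not, the balls of radius $R_0/2$ around the points $\Sigma^{1/2}u^l$ are disjoint. A point of such a ball is $\Sigma^{1/2}u+y$ with $\|u\|_2\le\sqrt n/2$ and $\|y\|_2\le R_0/2$. In an eigenbasis of $\Sigma$, the Cauchy--Schwarz inequality gives
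\[
\sum_i\frac{(\sqrt{\lambda_i}\,u_i+y_i)^2}{n\lambda_i+R_0^2}
\le\sum_i\Big(\frac{u_i^2}n+\frac{y_i^2}{R_0^2}\Big)\le\frac12 .
\]
So all the balls lie in one ellipsoid. Comparing volumes and using the AM--GM inequality yields the contradiction
\[
L+1\le\prod_i\sqrt{2(n\lambda_i/R_0^2+1)}\le\big(2(n/R_0^2+1)\big)^{n/2}\le L .
\]

Put $e=u^l-u^{l'}$, $\theta=(l-l')/(4LS_j)$ and $\eta=1/(4LU)$. On the $j$th window, $\theta w\cdot z\in[\eta,\frac14]$. On later windows, $\theta w\cdot z\in[0,\frac14]$. Thus $\E\psi_\eta(e\cdot z)\ge2^{-J}$ by \eqref{eq:window}. Since $\E(e\cdot z)^2\le R_0^2$, Chebyshev's inequality shows that Lemma~\ref{lem:round} applies with $R=\lceil2^{(J+1)/2}R_0\rceil$ and $\gamma=2^{-J-1}$. The edge is $\Omega(1/R_0)\ge n^{\beta-1/2-\varepsilon}$. The gap is at least $2^{-O(n)}n^{-(\beta-\varepsilon/4)n}\ge n^{-\beta n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hardlow}}

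Write $\|\theta\|$ for the distance from $\theta\in\R$ to $\Z$, and $\dist(u)$ for the Euclidean distance from $u\in\R^n$ to $\Z^n$. In this subsection, $\E_z$ and $\Pr_z$ refer to the uniform distribution on the cube. We have
\begin{equation}\label{eq:cos}
\big|\E_ze^{i\pi u\cdot z}\big|=\prod_j|\cos\pi u_j|\le e^{-4\dist(u)^2}.
\end{equation}

\paragraph{The perfect vote.}
Let $q=2^{\lfloor n/400\rfloor}$. There is $w\in\{1,\dots,q\}^n$ with an odd sum such that
\begin{equation}\label{eq:spread}
\dist(\theta w)\ge0.07\sqrt n\qquad\text{whenever }\|\theta\|\ge1/(2q).
\end{equation}
To see this, draw $w$ uniformly. For $\theta\in[1/(2q),\frac12]$, summing a geometric series gives $\E\cos(2\pi\theta w_j)\le1/(q\sin\pi\theta)\le0.64$. By Hoeffding's inequality, $\sum_j\cos(2\pi\theta w_j)\le0.8n$ except with probability $e^{-n/100}$. This sum is $2\pi qn$-Lipschitz in $\theta$. A union bound over a grid of mesh $1/(100q)$ shows that, with probability $1-o(1)$, it is at most $0.9n$ on the whole interval. Since $1-\cos2\pi t\le2\pi^2\|t\|^2$, we obtain \eqref{eq:spread}. The sum of the weights is odd with probability $\frac12$, so a suitable $w$ exists.

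\paragraph{The distribution.}
Let $\mu(s)=1/s$ for odd $s$ with $|s|\le\sqrt q$, and $\mu(s)=0$ otherwise. For such an odd $s$,
\[
\Pr_z[w\cdot z=s]=\int_{-1/2}^{1/2}\cos(\pi\theta s)\prod_j\cos(\pi\theta w_j)\,d\theta .
\]
The integrand is nonnegative for $|\theta|\le1/(2q)$, and at least $\frac14$ for $|\theta|\le1/(4q\sqrt n)$. For $|\theta|>1/(2q)$, its absolute value is at most $e^{-n/60}$, by \eqref{eq:cos} and \eqref{eq:spread}. The probability is therefore at least $1/(10q\sqrt n)$. Summing over $s$, and using $\log q=\Theta(n)$,
\begin{equation}\label{eq:norm}
\E_z|\mu(w\cdot z)|=\Omega(\sqrt n/q).
\end{equation}
Let $\D(z)$ be proportional to $\max\{\mu(w\cdot z),0\}$. The vote $w$ has risk $0$. By the symmetry $z\mapsto-z$, every vote with a positive gap satisfies
\begin{equation}\label{eq:ratio}
\edge_\D(v)=\frac{\E_z[\mu(w\cdot z)\sgn(v\cdot z)]}{\E_z|\mu(w\cdot z)|}.
\end{equation}

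\paragraph{Fourier expansion.}
By Lemma~\ref{lem:integer}(b), we may assume that $v$ is an integer vector with an odd sum and $\|v\|_1\le W=3n2^b\le q^{1/4}$. Let $\chi(s)=\sgn(s)\one\{|s|\le W\}$. For $F\in\{\mu,\chi\}$, put $\hat F(\theta)=\sum_{s\text{ odd}}F(s)e^{-i\pi\theta s}$. Then $F(s)=\int_{-1/2}^{1/2}\hat F(\theta)e^{i\pi\theta s}\,d\theta$ for odd $s$. On $[-\frac12,\frac12]$,
\[
|\hat\chi(\alpha)|\le\min\{2W,1/|\alpha|\},\qquad
|\hat\mu(\theta)|\le\min\{C,\,2\pi\sqrt q\,|\theta|\}.
\]
The constant $C$ comes from the uniformly bounded partial sums of the Fourier series of a square wave. By \eqref{eq:cos}, the numerator of \eqref{eq:ratio} is at most
\begin{equation}\label{eq:double}
\iint_{[-1/2,1/2]^2}|\hat\mu(\theta)|\,|\hat\chi(\alpha)|\,e^{-4\dist(\theta w+\alpha v)^2}\,d\theta\,d\alpha .
\end{equation}

\paragraph{Two measure estimates.}
Let $\rho_0=\lfloor\sqrt n/30\rfloor$, so that $2\rho_0+1<0.07\sqrt n$. Fix $1\le\rho\le\rho_0$.

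\emph{(a) For each $\alpha$, the set of $\theta\in\R/\Z$ with $\dist(\theta w+\alpha v)\le\rho$ has measure $O(\rho/(q\sqrt n))$.}

The difference $\theta$ of two elements of this set has $\dist(\theta w)\le2\rho$. By \eqref{eq:spread}, $\|\theta\|<1/(2q)$, and then $\dist(\theta w)=\|\theta\|\,\|w\|_2$. Moreover, \eqref{eq:spread} at $1/(2q)$ gives $\|w\|_2\ge0.14q\sqrt n$. This bounds the diameter of the set as required.

\emph{(b) Let $A_\rho$ be the set of $\alpha$ such that $\dist(\theta w+\alpha v)\le\rho$ for some $\theta$ with $\|\theta\|\ge q^{-3/4}$. For $0<\alpha_0\le\frac12$, the set $A=A_\rho\cap[-\alpha_0,\alpha_0]$ has measure at most $12\alpha_0\rho/\rho_0$.}

The function $f(\alpha)=\min_\theta\dist(\theta w+\alpha v)$ is continuous, even and subadditive, and $f(0)=0$. Suppose that $\alpha^*\in A$, with witness $\theta^*$. We first show that $f$ exceeds $\rho_0$ somewhere between $0$ and $\alpha^*$.

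Otherwise, cut this segment into at most $W$ pieces of length at most $1/W$. At each endpoint $\alpha$, choose $\theta$ with $\dist(\theta w+\alpha v)\le\rho_0$, starting with $0$ and ending with $\theta^*$. Consecutive choices satisfy $\dist((\theta-\theta')w)\le2\rho_0+1$, so $\|\theta-\theta'\|<1/(2q)$ by \eqref{eq:spread}. Then $\|\theta^*\|\le W/(2q)<q^{-3/4}$, a contradiction.

By continuity, for each integer $0\le j\le\rho_0/(3\rho)$ there is $\delta_j$ between $0$ and $\alpha^*$ with $f(\delta_j)=3j\rho$. The translates $A+\delta_j$ are disjoint, since an overlap would give $3\rho|j-j'|\le f(\delta_j-\delta_{j'})\le2\rho$. There are at least $\rho_0/(3\rho)$ of them, and they lie in $[-2\alpha_0,2\alpha_0]$. This proves (b).

\paragraph{Bounding the edge.}
Split the range of $|\alpha|$ into $[0,1/W]$ and $O(\log W)$ dyadic intervals. This gives $\int|\hat\chi|=O(\log W)$ and, by (b), $\int_{A_\rho}|\hat\chi|=O(\rho\log W/\sqrt n)$, both over $[-\frac12,\frac12]$. Since $e^{-4\rho_0^2}\le q^{-2}$, every $t\ge0$ satisfies
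\[
e^{-4t^2}\le q^{-2}+\sum_{\rho=1}^{\rho_0}e^{-4(\rho-1)^2}\one\{t\le\rho\}.
\]
Insert this in \eqref{eq:double}. For $|\theta|\ge q^{-3/4}$, use (a) and (b). For $|\theta|<q^{-3/4}$, use (a) and $|\hat\mu(\theta)|\le2\pi q^{-1/4}$. The integral is at most
\[
O(\log W)\left(q^{-2}+\sum_{\rho\ge1}e^{-4(\rho-1)^2}\frac\rho{q\sqrt n}\Big(\frac\rho{\sqrt n}+q^{-1/4}\Big)\right)
=O\Big(\frac{\log W}{qn}\Big).
\]
Dividing by \eqref{eq:norm} gives $\edge_\D(v)=O(\log W/n^{3/2})$. \qed

\subsection{Two lemmas on robust linear systems}

From now on, an \emph{equation} is a homogeneous linear equation $\phi=0$ with coefficients in $\{0,\pm1\}$. We identify $\phi$ with its coefficient vector. Its \emph{residual} at an assignment $\tau$ is $|\phi\cdot\tau|$.

\begin{lemma}[Robust amplifier]\label{lem:amp}
There is a system of equations in $(1+o(1))k$ variables, two of which are named $\vin$ and $\vout$, together with a number $H$ with $|H|=k^{(1/2+o(1))k}$ and a distribution on the equations, such that:
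\begin{enumerate}
\item[(a)] any values with $\vout=H\cdot\vin$ extend to an exact solution;
\item[(b)] if a random equation has residual above $\sigma$ with probability less than $(\log k)^{-4}$, then $|\vout-H\cdot\vin|\le|H|\,2^{o(k)}\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the matrix of Fact~\ref{fact:av}, and let $H=(B^{-1})_{ji}$ be an entry of largest absolute value. The first \emph{level} has variables $V\in\R^k$, $\vin$ and $\vout$, and the $k+1$ equations
\[
(BV)_i=\vin,\qquad (BV)_{i'}=0\quad(i'\ne i),\qquad \vout=V_j .
\]
Property (a) holds for this level. If all its residuals are at most $\sigma'$, then $|\vout-H\cdot\vin|\le(k|H|+1)\sigma'$.

Let $\delta=(\log k)^{-3}$. Given a level $\phi_1,\dots,\phi_N$ with $N>1/\delta$, we build the next one as follows. Take the matrix $P$ of Fact~\ref{fact:gv}. Each row of $P$ defines a combination $f$ of the $\phi$'s, whose coefficients are integers of absolute value at most $N$. Write $f=\sum_{l=0}^L2^lf_l$, where $L=\lfloor\log N\rfloor$ and each $f_l$ has coefficients in $\{0,\pm1\}$. For this row, introduce new variables $t_l,t'_l$ and the equations
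\[
t_L=f_L,\qquad t_l=f_l+t_{l+1}+t'_{l+1}\ \ (l<L),\qquad t'_l=t_l,\qquad t_0=0 .
\]
Exact solutions extend to these variables, so (a) is preserved. If the new residuals are at most $\sigma'$, then $|f\cdot\tau|\le(2^{L+2}+1)\sigma'\le5N\sigma'$.

The new level has $O((h(\delta)N+1)\log k)=O(N/\log k)$ equations and new variables. We stop at the first level with at most $1/\delta$ equations. There are at most $\log k$ levels and $O(k/\log k)$ new variables in total. The distribution picks a uniform level and then a uniform equation in it.

Under the hypothesis of (b), the fraction of residuals above $\sigma$ is less than $\delta$ in every level. In the last level there are none. Now consider a level of size $N$, and suppose that all residuals of the next level are at most $\sigma'\ge\sigma$. Let $u$ be the vector $(\phi_l\cdot\tau)_{l\le N}$ with its entries of absolute value at most $\sigma$ replaced by $0$. Then $\|Pu\|_\infty\le6N\sigma'$, and $u$ is supported on fewer than $\delta N$ columns of $P$, which are independent. Fact~\ref{fact:cramer} applied to those columns bounds all residuals of this level by $6N\lfloor\delta N\rfloor!\,\sigma'$. The product of these factors over all levels is $2^{O(\delta k\log k+\log^2k)}=2^{o(k)}$. This bounds the residuals of the first level and proves (b).
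\end{proof}

For a subspace $C\subseteq\R^M$, the tensor code $C^{\otimes d}$ consists of the arrays on $[M]^d$ whose axis-parallel lines all lie in $C$. The \emph{distance} of $C$ is the smallest support size of a nonzero vector in $C$.

\begin{lemma}[Approximate tensor decoding]\label{lem:tensor}
Fix $d\ge2$ and $\delta\in(0,1)$, on which the implicit constants may depend. Let $C\subseteq\R^M$ be the solution space of a system of equations, with distance greater than $\delta M$.
\begin{enumerate}
\item[(a)] If $c\in C^{\otimes d}$ exceeds $\sigma$ in absolute value at fewer than $(\delta M)^d$ points, then $\|c\|_\infty\le M^{O(M)}\sigma$.
\item[(b)] Let $Y$ be an array on $[M]^d$. Suppose that all but $\nu$ of its axis-parallel lines satisfy every equation of $C$ with residual at most $\sigma$. Then some $c\in C^{\otimes d}$ satisfies $|Y-c|\le M^{O(M)}\sigma$ outside a set of $O(M\nu)$ points.
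\end{enumerate}
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $M^{O(M)}\sigma$ in each entry. Each chain of such relations below has length bounded in terms of $d$.

If $I\subseteq[M]$ omits at most $\delta M$ positions, then restriction to $I$ is injective on $C$. Choose $I_0\subseteq I$ such that restriction from $C$ to $\R^{I_0}$ is bijective. Apply Fact~\ref{fact:cramer} to the equations of $C$ together with the coordinate forms in $I_0$. We obtain a linear \emph{recovery map} $\R^I\to C$, of sup-norm operator norm $M^{O(M)}$, that returns every codeword from its restriction. In particular:
\begin{equation}\label{eq:erase}
\text{if $c,c'\in C$ and $c\approx c'$ outside at most $\delta M$ positions, then $c\approx c'$.}
\end{equation}

(a) We use induction on the dimension; the case of dimension $1$ is \eqref{eq:erase}. Fewer than $(\delta M)^{d-1}$ lines in the last direction contain $\delta M$ or more exceptional points. On all other such lines, $c\approx0$ by \eqref{eq:erase}. Now apply the induction hypothesis to each slice normal to that direction.

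(b) A \emph{$j$-flat} is a subgrid obtained by fixing $d-j$ coordinates. Its \emph{facets} are the $(j-1)$-flats it contains. Call a line \emph{good} if all its residuals are at most $\sigma$. For $j\ge2$, call a $j$-flat good if, for each of its directions, at most $\delta M/3$ of the facets normal to that direction are bad.

Let $\nu_j$ be the number of bad $j$-flats. A $(j-1)$-flat lies in at most $d$ $j$-flats, so $\nu_j\le3d\nu_{j-1}/(\delta M)$. The bad flats therefore cover at most $\sum_j\nu_jM^j=O(M\nu)$ points.

We construct, for each good $j$-flat $F$, a codeword $c_F\in C^{\otimes j}$ such that $c_F\approx c_{F'}$ on every good facet $F'$. For $j=1$ we require $c_F\approx Y$ instead, and Fact~\ref{fact:cramer} provides $c_F$. Let $j\ge2$.

First, two nonparallel good facets $F_1,F_2$ of $F$ satisfy $c_{F_1}\approx c_{F_2}$ on $F_1\cap F_2$. For $j=2$, both are close to $Y$ at their common point. For $j\ge3$, choose a third direction of $F$. For all but $\delta M$ of the facets $F_3$ normal to it, the flats $F_3$, $F_1\cap F_3$ and $F_2\cap F_3$ are all good. On $F_1\cap F_2\cap F_3$ we then have
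\[
c_{F_1}\approx c_{F_1\cap F_3}\approx c_{F_3}\approx c_{F_2\cap F_3}\approx c_{F_2}.
\]
Applying \eqref{eq:erase} along the third direction extends this to all of $F_1\cap F_2$.

Next, let $I$ index the good facets $F_1$ normal to the first direction of $F$. Define $c_F$ by applying the recovery map of $I$, on each line in that direction, to the values of the $c_{F_1}$. Each slice of $c_F$ normal to this direction is a linear combination of the $c_{F_1}$, so $c_F\in C^{\otimes j}$.

Let $F_2$ be a good facet normal to another direction. On each line of $F_2$ in the first direction, the input of the recovery map is close to the restriction of the codeword $c_{F_2}$. Hence $c_F\approx c_{F_2}$ on $F_2$. For $F_1$ indexed by $I$, we deduce that $c_F\approx c_{F_2}\approx c_{F_1}$ on $F_1\cap F_2$ for every good $F_2$ normal to the second direction. By \eqref{eq:erase}, $c_F\approx c_{F_1}$ on $F_1$. This completes the construction.

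If the whole grid is bad, then every point is exceptional and we take $c=0$. Otherwise, let $c$ be its codeword. At a point lying in no bad flat, descending through a chain of flats containing the point gives $c\approx Y$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hardhigh}}

\paragraph{Parameters.}
Fix $\beta'$ with $\beta<\beta'<\min\{\frac12,\beta+\frac\varepsilon2\}$, and $\varepsilon'\in(0,1)$ with $(1-\varepsilon')^2\beta'>\beta$. Fix an integer $d>\max\{6/\varepsilon,1/\beta\}$, and $\delta\in(0,\frac12)$ with $h(\delta)<\varepsilon'/d$. Implicit constants may depend on these choices. Put
\[
m=\lfloor n^{(1-2\beta')/d}\rfloor,\qquad r=m^d,\qquad k=\lfloor(1-\varepsilon')n/r\rfloor=\Theta(n^{2\beta'}).
\]
Since $m\le n^\beta$, we have $m^{O(m)}=2^{o(k)}$.

Let $C\subseteq\R^m$ be the kernel of the matrix in Fact~\ref{fact:gv}. It has distance greater than $\delta m$ and dimension $\kappa\ge(1-\varepsilon'/d)m$. After reordering coordinates, there is a linear bijection $\Enc:\R^\kappa\to C$ whose first $\kappa$ outputs equal its input. Let $T=\kappa^d\ge(1-\varepsilon')r$, and let $H$ be given by Lemma~\ref{lem:amp}. Our choice of $\varepsilon'$ ensures that
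\begin{equation}\label{eq:gain}
|H|^{T-1}>n^{\beta n}.
\end{equation}

\paragraph{Step 1: encoding a sequence together with its shift.}
For $\xi=(\xi_0,\dots,\xi_{\kappa-1})$, define
\[
\mathsf I\xi=\xi,\quad \mathsf N\xi=(\xi_1,\dots,\xi_{\kappa-1},0),\quad
\mathsf W\xi=(0,\dots,0,\xi_0),\quad \mathsf L\xi=(0,\dots,0,\xi_{\kappa-1}),
\]
and let
\[
C'=\big\{(\Enc\xi,\ \Enc\mathsf N\xi,\ \Enc\mathsf W\xi,\ \Enc\mathsf L\xi,\ \xi_0\one)\ :\ \xi\in\R^\kappa\big\}\subseteq\R^{5m}.
\]
Name its five parts $\mathsf I,\mathsf N,\mathsf W,\mathsf L,\mathsf R$. The code $C'$ has distance greater than $\delta m$. It is defined by $O(m)$ equations: those of $C$ on the first four parts, and equations that copy a coordinate or set it to zero.

An array $Y$ on $[5m]^d$ has $5^d$ entries $Y_s^\pi$ at each position $s\in[m]^d$, indexed by the words $\pi$ of length $d$ in the five names. Define
\[
\mathsf a_s(Y)=Y_s^{\mathsf I^d}-Y_s^{\mathsf L^d},\qquad
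\mathsf o_s(Y)=\sum_{j=1}^dY_s^{\mathsf I^{j-1}\mathsf N\mathsf W^{d-j}}.
\]
Every $c\in C'^{\otimes d}$ encodes a message $\xi\in(\R^\kappa)^{\otimes d}$. List its entries in lexicographic order as $\xi_0,\dots,\xi_{T-1}$. The operator $\sum_j\mathsf I^{\otimes(j-1)}\otimes\mathsf N\otimes\mathsf W^{\otimes(d-j)}$ increments the index in base $\kappa$: it maps $\xi$ to $(\xi_1,\dots,\xi_{T-1},0)$. The operator $\mathsf I^{\otimes d}-\mathsf L^{\otimes d}$ maps $\xi$ to $(\xi_0,\dots,\xi_{T-2},0)$. Therefore $c_s^{\mathsf R^d}=\xi_0$ for all $s$, and
\begin{equation}\label{eq:shift}
\big(\mathsf o_s(c)-H\mathsf a_s(c)\big)_s
=\Enc^{\otimes d}(\xi_1-H\xi_0,\ \dots,\ \xi_{T-1}-H\xi_{T-2},\ 0)\in C^{\otimes d}.
\end{equation}

\paragraph{Step 2: the system of equations.}
The equations are organized in \emph{stations}. Each station has a random \emph{test}, which is a set of its equations with disjoint variables. The variables include an array $Y$ on $[5m]^d$.

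Each axis-parallel line of $Y$ is a station carrying the equations of $C'$. Its test is one uniformly random equation.

Each position $s\in[m]^d$ is also a station, called a \emph{block}. It contains the variables $Y_s^\pi$, a private copy of the amplifier of Lemma~\ref{lem:amp}, and private variables $t_{s,0},\dots,t_{s,\ell}$ and $t'_{s,0},\dots,t'_{s,\ell-1}$. The length $\ell=o(k)$ is chosen in Step 3. Besides those of the amplifier, the equations of the block are
\begin{align*}
&\text{links:}&&\vin_s=\mathsf a_s(Y),\qquad \vout_s=\mathsf o_s(Y),\qquad t_{s,\ell}=Y_s^{\mathsf R^d};\\
&\text{doubling:}&&t'_{s,l}=t_{s,l},\qquad t_{s,l+1}=t_{s,l}+t'_{s,l}\qquad(0\le l<\ell).
\end{align*}
We call $t_{s,0}$ the \emph{source} of the block. The test is one of seven equally likely options: a random amplifier equation; one of the three links; all the equations $t'_{s,l}=t_{s,l}$; all the remaining doubling equations with $l$ even; or all those with $l$ odd.

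There is an exact solution $\tau^*$ in which every source equals $1$. Take $t_{s,l}=t'_{s,l}=2^l$, and let $Y$ encode the message $\xi_i=2^\ell H^i$. By \eqref{eq:shift}, the links give $\vout_s=H\cdot\vin_s$. Lemma~\ref{lem:amp}(a) then completes the assignment.

\paragraph{Step 3: an assignment of small range has many faults.}
Given an assignment $\tau$ and $\sigma>0$, call a station \emph{faulty} if, with probability at least $m^{-2}$, its test contains an equation with residual above $\sigma/4$. We show that a constant $K$ and a length $\ell=o(k)$ can be chosen so that the following holds.

\medskip
\noindent\emph{Claim. Suppose that $\rho\ge1$ sources have absolute value at least $\sigma$, and that $\|\tau\|_\infty<|H|^{T-1}\sigma$. Then the number $\nu$ of faulty stations is at least $\rho/(Km)$.}
\medskip

Assume that $\nu<\rho/(Km)$. On a line that is not faulty, all residuals are at most $\sigma/4$, since each equation is tested with probability $\Omega(1/m)$. The same holds for the links and doubling equations of a block that is not faulty. In such a block, Lemma~\ref{lem:amp}(b) applies, because $7m^{-2}<(\log k)^{-4}$.

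By Lemma~\ref{lem:tensor}(b), applied to $C'$, some $c\in C'^{\otimes d}$ is within $2^{o(k)}\sigma$ of $Y$ outside $O(m\nu)$ entries. Let $\xi$ be its message. Call a block \emph{clean} if it is not faulty and contains no exceptional entry. For $K$ large enough, fewer than $\delta^d\rho$ blocks are not clean. Note that $\delta^d\rho\le\min\{\rho,(\delta m)^d\}$.

We now derive three inequalities with a common $\Lambda=2^{o(k)}$, which does not depend on $\ell$, $\tau$ or $\sigma$.
\begin{enumerate}
\item Some clean block has $|t_{s,0}|\ge\sigma$. In it, $|t_{s,l+1}-2t_{s,l}|\le\sigma/2$ for all $l$, so $|t_{s,\ell}|\ge2^{\ell-1}\sigma$. The third link gives
\[
|\xi_0|\ge(2^{\ell-1}-\Lambda)\sigma .
\]
\item In every clean block, the first two links and Lemma~\ref{lem:amp}(b) give $|\mathsf o_s(c)-H\mathsf a_s(c)|\le|H|2^{o(k)}\sigma$. Apply Lemma~\ref{lem:tensor}(a) to the codeword \eqref{eq:shift}, which contains its message among its entries. This yields
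\[
|\xi_{i+1}-H\xi_i|\le|H|\Lambda\sigma\qquad(0\le i<T-1).
\]
\item In every clean block, the codeword $c^{\mathsf I^d}=\Enc^{\otimes d}\xi$ has absolute value at most $\|\tau\|_\infty+2^{o(k)}\sigma$. Since $\sigma\le\|\tau\|_\infty$, Lemma~\ref{lem:tensor}(a) gives
\[
|\xi_{T-1}|\le\Lambda\|\tau\|_\infty .
\]
\end{enumerate}
Choose $\ell=\lceil\log(8\Lambda)\rceil=o(k)$. Divide the second inequality by $|H|^{i+1}$ and sum over $i$. Since $|H|\ge2$,
\[
\frac{\Lambda\|\tau\|_\infty}{|H|^{T-1}}\ge\frac{|\xi_{T-1}|}{|H|^{T-1}}\ge|\xi_0|-2\Lambda\sigma\ge\Lambda\sigma .
\]
This contradicts the hypothesis on $\|\tau\|_\infty$ and proves the claim.

\paragraph{Step 4: the voters and the distribution.}
Partition the blocks into sets of size $m$. Within each set, the $m$ copies of any one amplifier variable form a \emph{group}. Every other variable forms a group by itself. Create one voter for each variable and one extra voter for each group. This uses $(1+o(1))kr\le n$ voters. Add groups with one voter and no variable until there are exactly $n$ voters.

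Two stations are \emph{neighbours} if they have variables in a common group. Each station has at most $\Delta=O(m)$ neighbours. A pattern $z\sim\D$ is drawn as follows.
\begin{enumerate}
\item Choose a block $J$ uniformly.
\item Activate each station independently with probability $1/(2\Delta)$. Keep the activated stations, other than $J$, that have no activated neighbour.
\item Let each kept station draw its test independently. Give each equation $\phi$ drawn an independent uniform sign $\zeta_\phi$. Let $u$ be $\sum_\phi\zeta_\phi\phi$ plus the unit vector of the source $t_{J,0}$.
\item The vector $u$ has entries in $\{0,\pm1\}$, with at most one nonzero entry per group. If a group contains $i$ with $u_i\ne0$, set $z_i=u_i$ and give its other voters the value $-u_i$. Otherwise the group $G$ is \emph{idle}, and all its voters take one independent uniform sign $\zeta_G$.
\end{enumerate}

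Given weights $v$, let $S_G$ be the total weight of the voters of $G$. For a variable $i\in G$, put $\tau_i=2v_i-S_G$. Then $\|\tau\|_\infty\le\|v\|_1$. Writing $\tau_J$ for the value that $\tau$ gives to the source of $J$, we have
\begin{equation}\label{eq:noise}
v\cdot z=\tau_J+X,\qquad X=\sum_\phi\zeta_\phi\,(\phi\cdot\tau)+\sum_{G\text{ idle}}\zeta_GS_G .
\end{equation}
Take $v_i=\tau_i^*/2$, and weight the extra voters so that every $S_G$ is $0$. Then $v\cdot z=1$ always, so $\D$ is realizable.

\paragraph{Step 5: the edge of a vote with a large gap.}
Let $\gap(v)\ge n^{-\beta n}$. Condition on $J$, put $\sigma=|\tau_J|$, and let $\rho(J)$ be the number of sources with absolute value at least $\sigma$. The noise $X$ in \eqref{eq:noise} is symmetric and ties do not occur. The conditional edge is therefore at most $\Pr[|X|<\sigma]$.

Suppose that this probability is positive. By symmetry of $X$, some pattern has $|v\cdot z|\le\sigma$. Hence, by \eqref{eq:gain},
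\[
\|\tau\|_\infty\le\|v\|_1\le n^{\beta n}\sigma<|H|^{T-1}\sigma .
\]
The claim of Step 3 gives $\nu\ge\rho(J)/(Km)$ faulty stations.

Among those other than $J$, greedily choose $\nu'\ge(\nu-1)/(\Delta^2+1)$ stations at pairwise distance at least $3$ in the neighbour graph. Their closed neighbourhoods are disjoint. So, independently of each other, each of them is kept and draws an equation with residual above $\sigma/4$ with probability at least
\[
p_0=\frac1{2\Delta}\cdot\frac12\cdot\frac1{m^2}.
\]
The number $Z$ of drawn equations with residual above $\sigma/4$ thus dominates a binomial variable with parameters $(\nu',p_0)$. It follows that
\[
\E\,\frac1{Z+1}\le\frac1{(\nu'+1)p_0}=O\Big(\frac{m^6}{\rho(J)}\Big).
\]
Cover $(-\sigma,\sigma)$ by four intervals of length $\sigma/2$. Fact~\ref{fact:lo}, applied conditionally on the drawn equations, and Jensen's inequality give
\[
\Pr[|X|<\sigma]\le4\,\E(Z+1)^{-1/2}=O\big(m^3/\sqrt{\rho(J)}\big).
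\]

Finally, $\rho(J)$ is at least the rank of $|\tau_J|$ among the sources in decreasing order. Therefore $\E_J\,\rho(J)^{-1/2}\le\frac1r\sum_{j\le r}j^{-1/2}\le2/\sqrt r$, and
\[
\edge_\D(v)=O(m^3/\sqrt r)=O\big(n^{3/d+\beta'-1/2}\big)\le n^{\beta-1/2+\varepsilon}.
\]
This proves Proposition~\ref{prop:hardhigh}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pb}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:uplow} and~\ref{prop:hardlow}, and part (ii) from Propositions~\ref{prop:uphigh} and~\ref{prop:hardhigh}. For (iii), multiply the vector of Lemma~\ref{lem:integer}(c) by $2n$ and round it as in the proof of Lemma~\ref{lem:integer}(b). The result is a perfect integer vote with an odd sum and $\ell_1$ norm at most $n^{n/2+3}$.

For \eqref{eq:law}, let $\Gamma(b)=\min\{1,(2^{b/n}-1)/\sqrt n\}$. For $b\le n/2000$ we have $\Gamma(b)=\Theta(b/n^{3/2})$, so (i) applies. For larger $b$, fix an integer $N\ge2$. Both $\Opt$ and $\Gamma$ are nondecreasing in $b$ and at most $1$. Both equal $n^{-1/2+o(1)}$ at $b=n/2000$. By (ii), both equal $n^{\beta-1/2+o(1)}$ at $b=\beta n\log n$ for $\beta=\frac1{2N},\dots,\frac{N-1}{2N}$. Their ratio therefore lies between $n^{-1/(2N)-o(1)}$ and $n^{1/(2N)+o(1)}$, uniformly in $b$. Since $N$ is arbitrary, \eqref{eq:law} follows.
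\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pb}]
If $g=\gap(p)\ge n^{-\beta n}$, then Proposition~\ref{prop:hardhigh} gives the first alternative. Assume that $g<n^{-\beta n}$. The Categorical case is immediate from \eqref{eq:ctilde}.

In the Gaussian case, $\KL(Q\|P)=\|p\|_2^2/2$ and $A\le\sqrt n\,\|p\|_2$. Hence
\[
\tilde c_1-\tfrac12\le\frac{g\|p\|_2}{\sqrt{2\pi}}=g\sqrt{\KL(Q\|P)/\pi}\le n^{-\beta n/2}.
\]

In the Dirichlet case, work with the first $n-1$ coordinates. The prior has density $(n-1)!\le(n-1)^{n-1}$, and the posterior variances sum to at most $1/(A+1)$. The Gaussian upper bound on differential entropy and the AM--GM inequality give
\[
\KL(Q\|P)\ge\frac{n-1}2\ln\frac{A+1}{2\pi e(n-1)} .
\]
The KL budget therefore implies $A\le n^{\beta n}$. Put $a=A(1-g)/2\ge A/4$ and $a'=A(1+g)/2$. The laws $\mathrm{Beta}(a,a')$ and $\mathrm{Beta}(a',a)$ give $[0,\frac12]$ probabilities $\tilde c_1$ and $1-\tilde c_1$. With $\Psi$ the digamma function, their KL divergence is
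\[
(a'-a)\big(\Psi(a')-\Psi(a)\big)\le g^2A^2\Big(\frac1a+\frac1{a^2}\Big)\le g^2(4A+16).
\]
Pinsker's inequality gives $2\tilde c_1-1\le g\sqrt{2A+8}\le n^{-\beta n/3}$.
\end{proof}

\end{document}
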